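# An essential singularity in the product-state energy of random quantum satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random $k$-QSAT with Haar-random rank-one projectors has zero energy product states up to a clause density $\alpha_{ps}$. We ask how the energy density $e(\alpha)$ of the best product state leaves zero beyond this point. For every fixed $k\ge3$, with the thermodynamic limit taken first, we prove three statements. (i) As $\alpha\downarrow\alpha_{ps}$, $e(\alpha)=\exp[-(\alpha_{ps}\sigma_k+o(1))/(\alpha-\alpha_{ps})]$, where $\sigma_k>0$ is the dimer entropy per qubit of the critical hypercore. (ii) The same expression bounds from above the quantum ground state energy density, and hence the additive error of the product approximation. (iii) The effect requires entangled clauses: Haar-random product projectors have the same threshold, but their product-state energy density is at least a constant times $(\alpha-\alpha_{ps})^{k+1}$. We prove that the low energy states exist, and give no efficient way of finding them.

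## I. Introduction

A satisfiability threshold tells us where a random problem stops having exact solutions. For approximation it matters just as much how quickly the optimal energy grows afterwards. With continuous variables one expects a power law. At the jamming transition of the perceptron, for example, the replica method gives an energy quadratic in the excess density of constraints [1].

Hsu, Laumann, Läuchli, Moessner and Sondhi [2] introduced a continuous problem of this kind, PSAT, by minimizing the Hamiltonian of quantum $k$-SAT over product states. Its threshold is geometric. Zero energy product states exist exactly when the interaction graph has a dimer covering, meaning a matching of every clause to its own qubit [3,4]. For $k=3$ this gives $\alpha_{ps}\approx0.918$. In numerical quenches of 100 qubits, Ref. [2] observed that the onset of energy above $\alpha_{ps}$ is very soft. How soft is it, and what sets its scale?

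Let $e_-(\alpha)$ and $e_+(\alpha)$ be the lower and upper limits, as $N\to\infty$, of the mean optimal product-state energy per qubit. Let $\sigma_k$ be the close-packed dimer entropy per qubit of the hypercore at $\alpha_{ps}$, defined in Sec. II.

**Theorem 1.** *Fix $k\ge3$ and take Haar-random rank-one projectors. Then $0<\sigma_k<\infty$ and*
$$\lim_{\alpha\downarrow\alpha_{ps}}(\alpha-\alpha_{ps})\log\frac1{e_\pm(\alpha)}=\alpha_{ps}\,\sigma_k. \tag{1}$$

By monotonicity, the energy is therefore extensive at every $\alpha>\alpha_{ps}$. Yet it vanishes at the threshold faster than any power. By the variational principle, the upper bound also holds for the quantum ground state energy. The non-rigorous estimate $\sigma_3\approx0.23$ of Ref. [5] would make the right side of (1) about $0.21$ for $k=3$.

Product projectors are often used as a guide to generic ones, since they give the same threshold and the same count of zero modes [2,3]. For the energy they are misleading.

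**Proposition 2.** *Fix $k\ge 3$ and let each projector be a product of $k$ independent Haar-random one-qubit projectors. Then $e_-(\alpha)\ge c\,(\alpha-\alpha_{ps})^{k+1}$ just above $\alpha_{ps}$, with $c=c(k)>0$.*

The heuristic behind (1) is that of the random energy model. A core with as many clauses as qubits has $e^{sN}$ isolated solutions, one per dimer covering. Each satisfies $\delta N$ further clauses to accuracy $\varepsilon$ with probability about $\varepsilon^{\delta N}$. This suggests $\varepsilon\approx e^{-s/\delta}$.

Proposition 2 shows that this count can give the wrong answer. A proof must show that the solutions are spread out at all scales down to $\sqrt\varepsilon$. It must also control all but an $\varepsilon$ fraction of the extra clauses, since even a fraction $\delta^{100}$ of failures would dominate the energy.

The closest earlier work is the determination of $\alpha_{ps}$ [3,4], which concerns exact zeros only, and the cavity and numerical study of dimer coverings of the critical core [5]. The rigorous upper bound on the energy in Ref. [2] is linear in $\alpha-\alpha_{ps}$, and we know of no later improvement. Other rigorous results concern the quantum threshold [6,7], extensive energy at large density [8], and product-state energies of dense spin glasses [9,10].

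Section V B adapts an idea from classical satisfiability: one compares the deletion of a few constraints with the addition of random ones. It goes back to Friedgut [11] and is central to recent work on the $k$-SAT threshold [12–14]. Our version must be uniform in $\varepsilon$, and for this it uses the lines contained in the zero set of a clause.

Section II fixes notation and Sec. III proves the lower bound on the energy. Section IV constructs a large, well separated family of solutions of a slightly underconstrained core. Section V uses this family to prove the upper bound, and Sec. VI treats product projectors. The Appendix proves the facts we need about the hypercore.

## II. Model

The interaction graph $G$ has $N$ qubits and $\lfloor\alpha N\rfloor$ clauses, which are independent uniform $k$-subsets. Clause $m$ carries a tensor $\phi^m$ with independent standard complex Gaussian entries, so its direction is Haar distributed. A configuration $z$ assigns a unit spinor $z_i$, up to phase, to each qubit. Put
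$$f_m(z)=\phi^m_{a_1\cdots a_k}z_{m_1}^{a_1}\cdots z_{m_k}^{a_k},\qquad H(z)=\sum_m\frac{|f_m(z)|^2}{|\phi^m|^2},\qquad E_0=\min_zH(z).$$
Then $e_\pm$ are the upper and lower limits of $\mathbb EE_0/N$. Changing one clause changes $E_0$ by at most one. Hence $E_0/N$ concentrates about its mean, and the binomial ensemble of Ref. [2] has the same $e_\pm$. A *solution* of a set of clauses is a common zero of their $f_m$.

On the Bloch sphere we use the metric $d(x,y)=(1-|\langle x|y\rangle|^2)^{1/2}$ and the uniform probability measure. A cap $\{d^2\le t\}$ has measure $t$. For two configurations we write $d_i=d(z_i,w_i)$. Near $z$ we use the coordinates
$$w_i=\frac{z_i+v_iz_i^\perp}{\sqrt{1+|v_i|^2}},\qquad Dw=\prod_i\frac{d^2v_i}{\pi(1+|v_i|^2)^2}. \tag{2}$$

The Jacobian $A(z)$ has an entry $A_{mi}$ for each $i\in m$, obtained from $f_m(z)$ by replacing $z_i$ with $z_i^\perp$. For fixed $z$, all the $f_m(z)$ and $A_{mi}(z)$ are independent standard complex Gaussians. Expanding in minors gives the familiar identity
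$$\mathbb E\det(A^\dagger A+\tau)=Z(\tau):=\sum_{\text{matchings}}\tau^{\#\text{unmatched qubits}}. \tag{3}$$
It holds for any interaction graph, including one with shorter clauses.

For a set $S$ of qubits, let $M(S)$ count the clauses contained in $S$. By Hall's theorem, a maximum matching misses exactly $\max_S(M(S)-|S|)$ clauses.

The *core* is the largest subgraph in which every qubit has degree at least two. Any configuration on it extends to the rest of $G$ at no cost in energy, by reversing leaf removal. Above the density $\alpha_{hc}<\alpha_{ps}$ at which it appears, the core has $N_c\sim n_cN$ qubits and $M_c\sim m_cN$ clauses [15]. Here
$$n_c=1-(1+\lambda)e^{-\lambda},\qquad m_c=\alpha q^k,\qquad q=1-e^{-\lambda},$$
and $\lambda$ is the largest root of $\lambda=k\alpha q^{k-1}$.

Set $\delta=m_c-n_c$. The threshold $\alpha_{ps}$ is the zero of $\delta$. The equation for $\lambda$ says that $\partial_\lambda\delta=0$, so $d\delta/d\alpha=q^k$. At $\alpha_{ps}$ this equals $n_c/\alpha_{ps}$.

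Adding a clause multiplies $Z(\tau)$ by a factor in $[1,1+k/\tau]$, and adding an isolated qubit multiplies it by $\tau$. These bounds let us discard qubits of large degree. The local convergence of monomer-dimer free energies [16, Cor. 7] then shows that
$$s(\tau)=\lim_{N\to\infty}N^{-1}\log Z_{\rm core}(\tau)\qquad(\alpha=\alpha_{ps},\ \tau>0)$$
exists in probability. Define
$$s=\inf_{\tau>0}s(\tau)=\lim_{\tau\downarrow0}s(\tau),\qquad \sigma_k=s/n_c(\alpha_{ps}).$$
Clearly $s\le\log(k+1)$, and Lemma 5 will show that $s>0$. Equation (1) is equivalent to $\delta\log(1/e_\pm)\to s$.

We say that a statement holds *near threshold* if, for all $\alpha>\alpha_{ps}$ close enough to $\alpha_{ps}$, it holds with probability tending to one as $N\to\infty$. How close may depend on all parameters already fixed. Constants $C,c>0$ depend only on $k$ unless stated otherwise.

The cores at $\alpha$ and $\alpha_{ps}$ can be coupled to be nested. So for fixed $\tau,\eta>0$, near threshold,
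$$|N^{-1}\log Z(\tau)-s(\tau)|\le\eta \tag{4}$$
for the core. The same holds for any graph that differs from it in $O(\delta N)$ qubits and clauses of size at most $k$.

The following lemma is proved in the Appendix.

**Lemma 3.** *There are constants $b_0>0$ and $c(b)>0$, for $b>0$, such that the following hold near threshold for all sets $S$ of core qubits.*

*(a) $M(S)\le\frac23|S|$ if $|S|\le b_0N$.*

*(b) $\max_S(M(S)-|S|)=\delta N+o(N)$.*

*(c) For fixed $b$, $M(S)\le|S|-c(b)N$ if $bN\le|S|\le N_c-bN$.*

## III. Lower bound on the energy

We use a first moment bound, weighted so that each low energy basin counts about once whatever its stiffness. Fix $\eta>0$ and choose $\tau<1$ with $s(\tau)\le s+\eta$. On the core, put $Q=\sum_m|f_m|^2$ and
$$\beta=e^{(s+6\eta)/\delta},\qquad Y=\beta^{N_c}\int Dw\,\det\big(A(w)^\dagger A(w)+\tau\big)\,e^{-\beta Q(w)}.$$
By (3), $\mathbb E[Y\mid G]=\beta^{N_c}(1+\beta)^{-M_c}Z(\tau)$. Equation (4) and Markov's inequality give $Y\le e^{-3\eta N}$ near threshold. We may also assume $\sum_m|\phi^m|^2\le CN$.

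Suppose that $Q(z)\le\eta N/\beta$ for some $z$, and write $A=A(z)$. In the coordinates (2), let $v$ be complex Gaussian with covariance $\beta^{-1}(A^\dagger A+\tau)^{-1}$. Jensen's inequality with this trial measure gives
$$\log Y\ge N_c+\mathbb E_v\Big[\log\frac{\det(A(w)^\dagger A(w)+\tau)}{\det(A^\dagger A+\tau)}-\beta Q(w)-2\sum_i\log(1+|v_i|^2)\Big].$$
We bound the three terms using $\mathbb E_v|v_i|^2\le1/(\beta\tau)$. The last is at most $2N/(\beta\tau)$ in size.

For the second, $|f_m(w)|$ is at most the modulus of the polynomial $f_m(z)+(Av)_m+\cdots$. Its terms of different degrees are orthogonal, so
$$\beta\,\mathbb E_vQ(w)\le\eta N+N_c+CN/(\beta\tau^2).$$

For the first, a suitable choice of phases gives $|A_{mi}(w)-A_{mi}|\le C|\phi^m|\sum_{j\in m}|v_j|$. The function $\log(\xi^2+\tau)$ is $\tau^{-1/2}$-Lipschitz in a singular value $\xi$. So this term is at most $\sqrt{N/\tau}\,\|A(w)-A\|_F$ in size, which has mean at most $CN/(\tau\sqrt\beta)$.

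Altogether $\log Y\ge-\eta N-CN/(\tau\sqrt\beta)\ge-2\eta N$ for small $\delta$. This is a contradiction, so $\min Q>\eta N/\beta$ near threshold.

The norms $|\phi^m|$ are independent of the projectors, and $\mathbb E|\phi^m|^2=2^k$. Given the projectors, a minimizer of $H$ therefore has $Q\le2^{k+1}E_0$ with probability at least $1/2$. It follows that $e_-\ge2^{-k-1}\eta/\beta$. Since $\eta$ is arbitrary,
$$\limsup_{\alpha\downarrow\alpha_{ps}}\ \delta\log(1/e_-)\le s. \tag{5}$$

## IV. Solutions of a nearly critical core

We now remove slightly more than the excess of constraints from the core and study the solutions of what remains. Fix $\gamma\in(0,1)$ and an integer $n\ge5$. We will later choose $n$ in terms of the constant $C_0$ found in this section, so it is important that $C_0$ does not depend on $n$.

### A. Spiders and probes

Let $J$ consist of the first $\lfloor\zeta N\rfloor$ qubits, where $\zeta=\zeta(k)>0$ satisfies $\alpha_{ps}(1-\zeta)^{k-1}>\alpha_{hc}$. Let $R$ be the qubit set of the core of the clauses that avoid $J$. Near threshold $|R|\ge rN$, with $r=r(k)>0$.

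We use three structures.

* An *arm* is a chain of $n$ clauses with $n$ private qubits, numbered $1,\dots,n$. Clause 1 contains private qubit 1. Clause $j\ge2$ contains private qubits $j-1$ and $j$. The other qubits of these clauses lie in $R$ and are called *ports*. Private qubit $n$ is the *tip*.
* A *spider* consists of $k$ arms and a *head* clause on their $k$ tips.
* A *probe* is an arm together with a one-qubit clause on its tip, which fixes the value of the tip.

A spider or a probe has one more clause than it has private qubits. In a *random* spider or probe, each arm clause independently chooses distinct uniform ports in $R$, and all tensors are Gaussian. Since $k\ge3$, every arm clause has a port. We mark one at random in each, so that the marked ports are independent and uniform in $R$.

Reveal the clauses of $G$ that avoid $J$, and the intersections with $J$ of all other clauses. By the usual second moment count of tree components, these intersections form at least $c_nN$ components shaped like the private part of a spider. Each has all its ports in $R$ independently, with probability bounded below.

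For small $\delta$ we can thus select the first
$$K=\lceil(1+\gamma)\delta N\rceil$$
such spiders. Conditionally on the rest of $G$, they are independent random spiders.

These spiders lie in the core. Remove their clauses and private qubits from the core, and call the result the *base* $B$. All ports lie in $R$, so $B$ is also the core of $G$ with the spiders deleted. In particular it does not depend on their ports or tensors. Its numbers of qubits and clauses satisfy $N_B-M_B=\gamma\delta N+o(N)$.

Now attach $t_*=\lfloor\gamma\delta N/2\rfloor$ independent random probes to $B$. They are not part of $G$, and their purpose will appear in Sec. V B.

**Lemma 4.** *Near threshold, $B$ together with the probes has a dimer covering.*

*Proof.* The clauses of a probe can be matched to its private qubits and any one of its ports. So it suffices to check Hall's condition for $S\subset B$, counting each probe as a single clause on its ports. Choose a small $b\le b_0$.

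Suppose $|S|\le bN$. With $p=\lfloor j/3\rfloor+1$, the sum $\sum_{1\le j\le bN}\binom Nj\binom Np(j/rN)^{5p}$ tends to zero. Hence $S$ contains at most $|S|/3$ probes, and Lemma 3(a) applies.

Suppose $bN\le|S|\le N_B-bN$. Then Lemma 3(c) suffices, because $t_*\le c(b)N$ for small $\delta$.

Among the remaining sets, let $S_*$ maximize $M(S)-|S|$. This set is determined by $B$. If $b$ is small in terms of $n$ and $\gamma$, each spider has all its ports in $S_*$ with probability at least $1-\gamma/8$. Adjoin these spiders to $S_*$ and apply Lemma 3(b):
$$M(S_*)-|S_*|\le\delta N-(1-\gamma/8)K+o(N)\le-t_*.\qquad\blacksquare$$

Choose such a covering and put a Gaussian one-qubit clause on every unmatched qubit. The resulting system $B^+$ has $N_+\le N$ qubits, $N_+$ clauses and a perfect matching.

It differs from the core in $O(n\delta N)$ qubits and clauses. Near threshold it therefore satisfies (4), and it satisfies Lemma 3(c) with new constants $c(b)\le b$ that are independent of $n$. It also satisfies
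$$\sum_i\deg(i)^2\le CN,\qquad\sum_m|\phi^m|^2\le CN. \tag{6}$$
In the next two subsections, $Z$, $M(\cdot)$ and $A$ refer to $B^+$.

### B. Counting dimer coverings

**Lemma 5.** *(a) $s>0$. (b) For each $\eta>0$ there is $\tau=\tau(k,\eta)\in(0,1)$ such that $Z(\tau)\le e^{\eta N}Z(0)$ near threshold. In particular, by (4), $Z(0)\ge e^{(s-2\eta)N}$.*

*Proof.* Give each clause-qubit edge a cost 0 or 1, and let $\mu_*$ be a perfect matching of least cost. By duality for the assignment problem there are integers $y_m,y_i$ with
$$y_m-y_i\le\mathrm{cost}(m,i),\qquad\text{with equality on }\mu_*.$$
Call $y_i$ the level of $i$, and put $S_h=\{i:y_i\ge h\}$.

(a) We build a list of perfect matchings. At each step, edges used by the list have cost 1 and new edges have cost 0. Let $\mu_*$ use $f$ new edges. If $m$ is matched to $i$ by an old edge, then $y_j\ge y_i$ for all $j\in m$, strictly if $(m,j)$ is new. Thus $M(S_h)\ge|S_h|-f$ for all $h$.

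If $f<c(b)N$, Lemma 3(c) forces a single level to contain all but $2bN$ qubits. A clause with a new edge is then either matched by a new edge or contains one of these exceptional qubits. By (6) there are at most $f+C\sqrt b\,N<N_+/2$ such clauses, for small $b=b(k)$.

So as long as half the clauses have a new edge, appending $\mu_*$ uses at least $c(b)N$ new edges. The process stops within $k/c(b)$ steps. The average $x$ of the list is a doubly stochastic matrix supported on the edges. At least $N_+/3$ of its rows have $k$ entries, each at least $c(b)/k$.

Gurvits' inequality [17] states that any doubly stochastic $x$ supported on the edges satisfies
$$\log Z(0)\ge\sum_{m,i}\varphi(x_{mi}),\qquad\varphi(t)=-t\log t+(1-t)\log(1-t).$$
From $\varphi'(t)=-2-\log(t(1-t))$ we get $\varphi(t)+\varphi(t')\ge\varphi(t+t')$, strictly when $t,t'>0$ and $t+t'<1$. Also $\varphi(1)=0$. Thus every row contributes a nonnegative amount, and by compactness each of the rows just found contributes at least some $c>0$.

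Hence $\log Z(\tau)\ge\log Z(0)\ge cN$, with $c$ independent of $\tau$ and $\delta$. Equation (4) gives $s\ge c$.

(b) Let $\mu$ be a matching that misses at most $\theta N$ qubits. Give cost 0 to its edges and cost 1 to all others. A clause matched by $\mu_*$ into $S_{h+1}$ lies inside $S_h$, so $|S_{h+1}|\le M(S_h)$. By Lemma 3(c), all but $2bN$ qubits lie on at most $2+1/c(b)$ levels.

Traverse $\mu\triangle\mu_*$ from clause to qubit along $\mu_*$, and from qubit to clause along $\mu$. Successive qubits have strictly decreasing levels. So $\mu\triangle\mu_*$ has no cycles, and each of its at most $\theta N$ paths meets each level at most once. The two matchings therefore differ on at most $[2b+(2+1/c(b))\theta]N$ clauses.

Choosing $b$ and then $\theta$ small, at most $e^{\eta N/2}$ matchings $\mu$ lead to the same $\mu_*$. Consequently
$$Z(\tau)\le e^{\eta N/2}Z(0)+\tau^{\theta N}(k+1)^N.$$
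Take $\tau^\theta\le1/(k+1)$. $\blacksquare$

### C. Solutions do not clump

By the multihomogeneous Bézout and Bertini theorems, $B^+$ almost surely has exactly $Z(0)$ solutions, all with invertible Jacobian. We next extract a macroscopically separated family of almost the same size.

**Lemma 6.** *There is $\rho_0=\rho_0(k,\gamma)>0$ such that, near threshold, $B^+$ has a set $X$ of at least $e^{(s-\gamma)N}$ solutions, any two of which satisfy $\sum_{i\in B}d_i^2\ge\rho_0^2N/2$.*

*Proof.* Take $\eta$ small and $\tau$ from Lemma 5. The Kac–Rice formula [18] weights a solution by $|\det A|^2$. Together with (3) it gives
$$\mathbb E\sum_{\text{solutions }z}\det\big(1+\tau(A^\dagger A)^{-1}\big)=Z(\tau).$$
By Markov's inequality, near threshold at least half of the solutions satisfy
$$\sum_\xi\log(1+\tau/\xi^2)\le2\eta N,$$
where $\xi$ runs over the singular values of $A(z)$.

For such a solution, let $\nu_j$ count the singular values below $2^{-j/4}$. If $2^{-j_0/2}\le\tau$, then $\sum_{j\ge j_0}\nu_j\le C\eta N$. The sequence $(\nu_j)_{j\ge j_0}$ is thus a partition of an integer of order $N$, and there are only $e^{o(N)}$ of these. Let $X'$ be the largest class of these solutions that share one sequence.

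Use the distance $(N^{-1}\sum_id_i^2)^{1/2}$, and let $\rho=2^{-j}$ with $j\ge j_0$ and $j_0$ large. We claim that the solutions $w$ within distance $\rho$ of a given $z\in X'$ can be split into at most
$$\exp(C\nu_j+C\rho^{1/16}N) \tag{7}$$
sets of diameter at most $\rho/2$.

First classify $w$ by the set $F=\{i:d_i^2>\rho\}$. It has size at most $\rho N$, so there are at most $e^{C\sqrt\rho N}$ choices. Use the coordinates (2) off $F$, and set $v=0$ on $F$. Then $|v_i|^2\le2\rho$ and $|v|^2\le2\rho^2N$.

Delete from $A(z)$ each row whose clause meets $F$, contains a qubit of degree above $\rho^{-1/16}$, or has $|\phi^m|>\rho^{-1/16}$. By (6), at most $C\rho^{1/16}N$ rows are deleted. For the remaining matrix $A'$, expanding $f_m(w)=0$ about $z$ gives
$$|A'v|\le C\rho^{1/2-1/16-1/32}|v|\le\rho^{1/4}|v|/100.$$

So $v$ lies within $|v|/100$ of the span of the right singular vectors of $A'$ with singular value below $\rho^{1/4}$, including the kernel. This space depends only on $z$ and $F$. By interlacing, its dimension is at most $\nu_j+C\rho^{1/16}N$.

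Cover the ball of radius $2\rho\sqrt N$ in this space by balls of radius $\rho\sqrt N/100$. Do the same for the Bloch vectors on $F$, which lie in a ball of radius $2\rho\sqrt N$ in $\mathbb R^{3|F|}$. This proves (7).

Multiply (7) over all $j\ge j_0$. With $\rho_0=2^{-j_0}$, a ball of radius $\rho_0$ about a point of $X'$ contains at most $\exp(C\eta N+C\rho_0^{1/16}N)$ points of $X'$. For small $\eta$ and large $j_0$, a maximal $\rho_0$-separated subset $X\subset X'$ has the required size.

Finally, only $nt_*\le\rho_0^2N/2$ qubits lie outside $B$ when $\delta$ is small. $\blacksquare$

### D. Separation at all scales

Two solutions that differ macroscopically cannot nearly agree on many qubits. This is the property that fails for product projectors. Put $L=\lceil s/\delta\rceil$.

**Lemma 7.** *There is $C_0=C_0(k,\gamma)$ such that, near threshold, any two distinct $z,w\in X$ satisfy*
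$$\sum_{i\in B}\min\{L,\log d_i^{-2}\}\le C_0N. \tag{8}$$

*Proof.* We work on $B$, and constants may depend on $\rho_0$. The *profile* of a pair of configurations is $\ell_i=\min\{L,\lfloor\log d_i^{-2}\rfloor\}$. Put $\ell_m=\min_{i\in m}\ell_i$.

Given $z\ne w$ in $X$, move every spinor of both by at most $e^{-L/2}$. This produces a set of pairs $(z',w')$ of measure $e^{-2LN_B}$. Their profiles differ from the original one by at most 4 at each qubit. By (6) they satisfy
$$\sum_id_i^2\ge\rho_0^2N/4,\qquad\sum_m|f_m(z')|^2\le Ce^{-L}N,\qquad\sum_m|f_m(w')|^2\le Ce^{-L}N. \tag{9}$$
We show that the pairs obeying (9) with $\sum_i\ell_i$ large have much smaller expected measure.

Fix a pair. Given $f_m(z')$, the variable $f_m(w')$ is Gaussian with variance $1-\prod_{i\in m}(1-d_i^2)$. This is at least $e^{-\ell_m-1}$ when $\ell_m<L$. We ignore the constraint on $f_m(w')$ when $\ell_m=L$.

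A ball of squared radius $Ce^{-L}N$ in $\mathbb C^p$ has volume at most $e^{C'N-Lp}$. So the last two conditions of (9) have probability at most $\exp(CN-2LM_B+\sum_m\ell_m)$. The pairs with a given profile have measure at most $\exp(-\sum_i\ell_i)$.

The first condition of (9) provides at least $bN$ qubits with $d_i^2\ge b$, where $b=\rho_0^2/8$. For $h>\log(1/b)$ the set $S_h=\{i:\ell_i\ge h\}$ misses these qubits. Lemma 3(a,c) then gives $M(S_h)\le(1-c)|S_h|$. Therefore
$$\sum_i\ell_i-\sum_m\ell_m=\sum_{h\ge1}\big(|S_h|-M(S_h)\big)\ge c\sum_i\ell_i-CN.$$

Also $L(N_B-M_B)\le CN$. Summing over profiles with $\sum_i\ell_i\ge(C_0-5)N$, the expected measure is at most
$$e^{-2LN_B}\,e^{CN-c(C_0-5)N/2}\,(1-e^{-c/2})^{-N}.$$
For large $C_0$ this is $o(e^{-2LN_B})$, and Markov's inequality finishes the proof. $\blacksquare$

## V. Upper bound on the energy

Fix a tolerance $\varepsilon\in(0,1)$. A configuration on $B$ *accepts* a spider if the private qubits can be set so that $|f_m|^2\le\varepsilon$ on all clauses of the spider. It *passes* a probe if the private qubits can be set so that all clauses of the probe vanish. Every member of $X$ solves $B$ and passes all $t_*$ probes.

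### A. Restoring one spider

A single random clause might stay bounded away from zero on all of $X$. A long arm avoids this, because its one unsolved equation can be placed at many positions, and distant positions behave almost independently.

**Lemma 8.** *Given $\gamma,C_0,\omega>0$, there is $n\ge5$ such that the following holds for every $\varepsilon\le e^{-2C_0/r}$ with $\varepsilon<1$, and all sufficiently large $N$. Let $X$ be a finite set of at least $e^{\gamma N}$ configurations, any two of which satisfy*
$$\sum_{i\in R}\min\{\log\varepsilon^{-1},\log d_i^{-2}\}\le C_0N. \tag{10}$$
*Then, with probability at least $1-\omega/2$, a random spider is accepted by at least $\varepsilon|X|/4$ members of $X$.*

*Proof.* Let $\eta=\omega/32$. All constants chosen below are independent of $\varepsilon$ and $X$.

*Step 1: a few ports resolve $X$.* For a tuple $I$ of $n_0$ qubits of $R$, put
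$$\kappa_I(z,w)=\max_{i\in I}d_i^2,\qquad W(w,I)=\frac1{|X|}\sum_{z\in X}\frac1{\max\{\varepsilon,\kappa_I(z,w)\}}.$$
Fix $n_0>2(1+6C_0)/\gamma$. We claim that there is a constant $W_0$ such that
$$\Pr[W(w,I)>W_0]\le\eta/2 \tag{11}$$
for uniform $w\in X$ and uniform $I$. The argument is that of the Singleton bound for codes.

Let $\ell$ be a power of two with $8\le\ell\le\log\varepsilon^{-1}$. Call $(w,I)$ *$\ell$-heavy* if more than a fraction $e^{-3\ell}$ of the $z\in X$ have $\kappa_I(z,w)\le e^{-\ell}$. By packing, for each $I$ the heavy $w$ are covered by at most $e^{3\ell}$ balls of radius $2e^{-\ell/2}$ in the pseudometric $\sqrt{\kappa_I}$. Two configurations in one such ball have $\kappa_I\le e^{-\ell/2}$.

Take any $\lfloor|R|/n_0\rfloor$ disjoint tuples, and let $p=\lfloor2C_0N/(n_0\ell)\rfloor+1$. By (10), a member of $X$ is determined by $p$ of these tuples and one ball for each. So at most
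$$2^{N/n_0}e^{3\ell p}\le e^{\gamma N/2+3\ell}=o(|X|)$$
members are heavy on $p$ or more of the tuples. Averaging over the choice of tuples, a uniform pair $(w,I)$ is $\ell$-heavy with probability at most $3C_0/(r\ell)$ for large $N$.

Let $\ell_0\ge 8$ be a power of two. If $(w,I)$ is not heavy for any $\ell\ge\ell_0$, then
$$W\le e^{\ell_0}+\sum_\ell e^{2\ell}e^{-3\ell}\le e^{\ell_0}+1.$$
Taking $\ell_0$ large proves (11).

*Step 2: weights.* Given $z$, solve $k-1$ of the arms clause by clause, and then solve the head. Almost surely this determines the value $u_n$ of the tip of the last arm. The clauses of that arm read
$$f_j=u_{j-1}^{\mathsf T}\,T_j(z)\,u_j,\qquad 1\le j\le n.$$
Here $u_0$ is the value of $z$ at an unmarked port of clause 1. The $T_j(z)$ are independent $2\times2$ standard Gaussian matrices.

For a position $a$, solve the clauses $j<a$ from the left and the clauses $j>a$ from the right. Define
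$$\psi_a(z)=\frac{\mathbf 1\{|f_a|^2\le\varepsilon\}}{1-e^{-\varepsilon}}\le\frac2\varepsilon.$$
Its mean over the tensor of clause $a$ is one. If it is positive, $z$ accepts the spider.

Let $I_a$ be the tuple of marked ports of clauses $a-n_0,\dots,a-1$. Let $\chi_a(z)$ be the indicator that $W(z,I_a)\le W_0$ and that $\|T_j(z)^{\pm1}\|\le\Lambda$ for $a-n_0\le j\le a$. Put
$$Y_a=\frac1{|X|}\sum_{z\in X}\psi_a(z)\chi_a(z).$$
Weighting by $\psi_a(z)$ only conditions one entry of $T_a(z)$, in suitable bases, to be small. By (11) we can therefore fix $\Lambda$ so that $\mathbb EY_a\ge1-\eta$.

For two configurations $z,w$, write $u_j$ and $u'_j$ for their respective private spinors. Let $\kappa_j$ be the value of $d_i^2$ at the marked port of clause $j$. Given the ports,
$$T_j(w)=g_jT_j(z)+\sqrt{1-|g_j|^2}\;T'_j,\qquad1-|g_j|^2\ge\kappa_j,$$
with $T'_j$ an independent standard Gaussian matrix.

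The direction $x$ of a Gaussian vector in $\mathbb C^2$ with mean $\mu$ and identity covariance has density $(1+|\langle x|\mu\rangle|^2)\,e^{|\langle x|\mu\rangle|^2-|\mu|^2}$. So when $u'_j$ is solved from the left, its density given $u'_{j-1}$ and $T_j(z)$ lies in the interval
$$\big[\,e^{-\|T_j(z)\|^2/\kappa_j},\ 1+\|T_j(z)\|^2/\kappa_j\,\big]. \tag{12}$$

*Step 3: a rough bound for all pairs of positions.* We claim that, with $C_1=C_1(n_0,\Lambda)$,
$$\mathbb E[\psi_a(z)\psi_b(w)\chi_b(w)\mid\text{ports}]\le\frac{C_1\,\mathbf 1\{W(w,I_b)\le W_0\}}{\max\{\varepsilon,\kappa_{I_b}(z,w)\}}. \tag{13}$$
The bound with $\varepsilon$ in the denominator follows from $\psi_b\le2/\varepsilon$.

For the other, take $j\in[b-n_0,b-1]$ with the largest $\kappa_j$, and condition on everything except $T'_j$. This fixes $\psi_a(z)$. Suppose $T_{j+1}(w),\dots,T_b(w)$ satisfy the bounds required by $\chi_b$. Then $\psi_b(w)>0$ confines $u'_{b-1}$ to a cap of measure at most $\Lambda^2\varepsilon$. It therefore confines $u'_j$ to a set of measure at most $\Lambda^{4n_0}\varepsilon$. Now use (12) and $\mathbb E[\psi_a(z)\|T_j(z)\|^2]\le4$.

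Averaging (13) over $z$ and $w$ gives $\mathbb EY_a^2\le C_1W_0$.

*Step 4: distant positions decouple.* Let $a<b$ and $z\ne w$. Fix the ports and all tensors of the spider except those of clauses $a,\dots,b$. This fixes $u_{a-1},u'_{a-1},u_b,u'_b$. Work under the probability measure weighted by $\psi_a(z)$.

The spinors $u_{b-1},\dots,u_a$, which are solved from the right, are independent and uniform. Given them, the tensors of clauses $a,\dots,b$ are independent. The law of tensor $j$ depends only on $(u_{j-1},u_j)$. For $j>a$, averaging this law over uniform $u_{j-1}$ returns the unconditioned Gaussian law.

It follows that $(u_j,u'_j)_{a\le j<b}$ is a Markov chain in increasing $j$. A step draws a uniform $u_j$, draws tensor $j$ from its conditional law, and solves for $u'_j$.

By the averaging property, each step preserves the uniform measure on pairs of spinors. For the same reason, $\mathbb E[\psi_b(w)\mid u_{b-1},u'_{b-1}]$ has uniform average one. Hence $\mathbb E[\psi_a(z)\psi_b(w)]$ is at most the supremum of the density of $(u_{b-1},u'_{b-1})$.

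Put $\kappa_0=e^{-2C_0/r}$, and call step $j$ *good* if $\kappa_j\ge\kappa_0$. By unitary invariance, conditioning on $(u_{j-1},u_j)$ does not change the law of $\|T_j(z)\|$. By (12), a good step has transition density in some interval $[c_2,C_2]$ with $c_2>0$, depending only on $\kappa_0$.

After the first good step the density is at most $C_2$. Each later good step contracts its excess over 1 by a factor $1-c_2$, and no step increases its supremum. With $p\ge1$ good steps, we obtain
$$\mathbb E[\psi_a(z)\psi_b(w)\mid\text{ports}]\le1+C_2(1-c_2)^{p-1}. \tag{14}$$

By (10), each step is good independently with probability at least $1/2$. Suppose $b-a>n_0+n_1$. Except with probability $e^{-n_1/8}$, at least $n_1/4$ of the steps $a+1,\dots,a+n_1$ are good. The exceptional event is independent of $I_b$, and on it we use (13). The terms with $z=w$ contribute at most $2/(\varepsilon|X|)$. Thus
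$$\mathbb EY_aY_b\le1+C_2(1-c_2)^{n_1/4-1}+C_1W_0e^{-n_1/8}+o(1)\le1+\eta$$
for large $n_1$.

*Step 5: averaging over positions.* Take an integer $n_2\ge C_1W_0/\eta$ and set $n=n_2(n_0+n_1+1)$. Let $\bar Y$ be the average of $Y_a$ over the $n_2$ positive multiples $a\le n$ of $n_0+n_1+1$. Then $\mathbb E\bar Y\ge1-\eta$ and $\mathbb E\bar Y^2\le1+2\eta$. Hence
$$\Pr[\bar Y<1/2]\le4\,\mathbb E(\bar Y-1)^2\le16\eta=\omega/2.$$
The fraction of $X$ that accepts the spider is at least $\varepsilon\bar Y/2$. $\blacksquare$

### B. From most spiders to almost all

Lemma 8 leaves a small constant fraction of spiders unaccepted, which is far too many. The probes remove this loss. The idea is that any positive fraction of unavoidable failures would grow quickly as probes are added.

**Lemma 9.** *Let $\mathcal S$ be a closed set of configurations. Let $h$ be the probability that no member of $\mathcal S$ accepts a random spider. Let $\pi_t$ be the probability that some member passes $t$ independent random probes. Then $h\,\pi_t\le C/t^2$, where $C$ depends only on $k$.*

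*Proof.* Choose a random zero $(x_1,\dots,x_k)$ of the head, by taking $x_2,\dots,x_k$ uniform and solving for $x_1$. The joint law of the head and this zero is $SU(2)^k$-invariant. So the $x_l$ are independent and uniform. The probes $P_l$, consisting of arm $l$ with its tip fixed to $x_l$, are therefore independent random probes.

Let $g(P_1,\dots,P_k)$ be the conditional probability that no member of $\mathcal S$ accepts the spider. Then $\mathbb Eg=h$. Moreover $g=0$ whenever some member passes all $k$ probes.

Put $\bar p=1-\pi_{k-1}$. We claim that for each $j$,
$$\mathbb E[g\mid P_j]\le\bar p. \tag{15}$$

There are spinors $(x'_l)_{l\ne j}$ at which the head vanishes for *every* value of tip $j$. Indeed, this asks for a common zero of two multilinear forms in $k-1\ge2$ spinors, and two bilinear forms on $\mathbb{CP}^1\times\mathbb{CP}^1$ always have one.

Choose such a zero equivariantly, by applying a measurable selection after an independent Haar rotation. Conditioning on $P_j$ preserves the invariance on the other $k-1$ tips. So the arms $l\ne j$, with tips fixed to $x'_l$, are independent random probes given $P_j$. A configuration that passes them accepts the spider, because arm $j$ can always be solved. This proves (15).

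Now take $t\ge2k$ independent probes, and let $\bar g$ be the average of $g$ over ordered $k$-tuples of distinct probes. By (15), two tuples that share exactly one probe have covariance at most $h\bar p$. Tuples that share more have covariance at most $h$. Hence
$$\operatorname{Var}\bar g\le Ch\,(\bar p/t+1/t^2).$$
Since $\pi_t\le\Pr[\bar g=0]$, Chebyshev's inequality gives $h\pi_t\le C(\bar p/t+1/t^2)$.

Finally, $\pi_t\le(1-\bar p)^{\lfloor t/(k-1)\rfloor}$, so $\bar p\,\pi_t\le C/t$. Therefore $h\pi_{2t}\le h\pi_t^2\le C/t^2$. Odd and small values of $t$ follow by enlarging $C$. $\blacksquare$

Let $U_t$ be the least number of spiders not accepted by a solution of $B$ that passes the first $t$ probes. Set $U_t=\infty$ if there is no such solution. Then $U_t$ is nondecreasing in $t$.

**Lemma 10.** *Suppose $\omega\in(0,1)$ satisfies $C\omega^{1/4}\le\gamma$, for a suitable $C=C(k)$. Then for every fixed $y_0>0$ and all large $N$,*
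$$\Pr[U_0\ge y_0K]\le C\sqrt\omega+\Pr[U_{t_*}\ge\omega K].$$

*Proof.* For a spider $m$, consider the solutions of $B$ that pass the first $t$ probes. Let $\mathcal S_m$ consist of those that accept as many as possible of the *other* spiders. Given $B$ and $R$, this set is independent of spider $m$ and of the later probes.

Suppose $U_{t+\Delta}=U_t<\infty$, and let $z$ attain $U_{t+\Delta}$. Let $m$ be one of the $U_t$ spiders that $z$ does not accept. Omitting a spider lowers the optimum by at most one, so $z\in\mathcal S_m$. Thus a member of $\mathcal S_m$ passes the next $\Delta$ probes. No member of $\mathcal S_m$ accepts $m$, since $U_t$ would otherwise be smaller.

Summing Lemma 9 over $m$ gives $\mathbb E[U_t;\,U_{t+\Delta}=U_t<\infty]\le CK/\Delta^2$. In particular,
$$\Pr[\,yK\le U_t=U_{t+\Delta}<\infty\,]\le\frac C{y\Delta^2}. \tag{16}$$

By decreasing $y_0$, assume that $y_0=2^{-j}\omega$ with $j\ge1$. Run one stage for each of $y=y_0,2y_0,\dots,\omega/2$, in this order. Stage $y$ adds $2\lceil yK\rceil$ blocks of $\Delta=\lceil y^{-3/4}\rceil$ probes. All stages together use $O(\omega^{1/4}K)$ probes. This is at most $t_*$, since $t_*\ge\gamma K/5$.

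Say that a block *stalls* if the event in (16) occurs for it. This has probability at most $C\sqrt y$. By Markov's inequality, more than half the blocks of stage $y$ stall with probability at most $2C\sqrt y$. Otherwise, a value $U\ge yK$ at the start of the stage becomes $U\ge2yK$ by its end. Summing over the stages proves the lemma. $\blacksquare$

### C. Completing the proof

Fix $0<\gamma<\min\{1,s/3\}$, and take $C_0$ from Lemma 7. Choose $\omega$ as in Lemma 10, small enough that $C\sqrt\omega\le1/4$. Neither constant depends on $n$, so we may now take $n$ from Lemma 8. Define $\varepsilon$ by
$$\log\frac4\varepsilon=\frac{s-3\gamma}{(1+\gamma)\delta}.$$
Then $\varepsilon\to0$ as $\delta\to0$. Also $\log\varepsilon^{-1}\le L$, so (8) implies (10).

Start from the set $X$ of Lemma 6, which was constructed without looking at the spiders. Reveal the spiders one at a time. If at least a fraction $\varepsilon/4$ of the current set accepts the new spider, keep only those members. Otherwise skip the spider.

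The current set always has size at least $e^{(s-\gamma)N}(\varepsilon/4)^K\ge e^{\gamma N}$, and it inherits (10). By Lemma 8, each spider is skipped with conditional probability at most $\omega/2$. Hence $U_{t_*}<\omega K$ near threshold.

Apply Lemma 10 with $y_0=\varepsilon/(kn+1)$. With probability at least $3/4-o(1)$, some solution of $B$ accepts all but $y_0K$ spiders. Extend it to the spiders, and then to the qubits outside the core. Since $\mathbb E|\phi^m|^{-2}<\infty$, with probability at least $1/2$ we obtain
$$E_0\le(kn+1)y_0K+\varepsilon\sum_m|\phi^m|^{-2}\le C\varepsilon N.$$

Concentration of $E_0/N$ now gives $e_+\le C\varepsilon$. Therefore
$$\liminf_{\alpha\downarrow\alpha_{ps}}\ \delta\log(1/e_+)\ge\frac{s-3\gamma}{1+\gamma}.$$
Let $\gamma\to0$. Together with (5) and Lemma 5(a), this proves Theorem 1. $\blacksquare$

## VI. Product projectors

For product projectors, the energy of clause $m$ is $\prod_{i\in m}d(z_i,p_{mi})^2$, where the points $p_{mi}$ are independent and uniform. They are almost surely distinct. Zero energy is therefore possible exactly when there is a dimer covering, and the threshold is again $\alpha_{ps}$.

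A clause with energy at most $\theta^k$ contains a qubit $i$ with $d(z_i,p_{mi})^2\le\theta$. Assign the clause to that qubit. Two clauses assigned to the same qubit $i$ satisfy $d(p_{mi},p_{m'i})^2\le4\theta$. The expected number of such pairs in $G$ is at most $C\theta N$, and discarding one clause from each leaves a matching.

By Lemma 3(b), every matching misses at least $\delta N-o(N)$ clauses. Hence
$$e_-\ge(\delta-C\theta)\,\theta^k.$$
The choice $\theta=\delta/(2C)$ proves Proposition 2. $\blacksquare$

## VII. Concluding remarks

Dimer coverings play two roles in PSAT. Their existence locates the threshold, and their entropy fixes the exponential scale of the energy just above it. The second role requires entangled clauses. With product clauses there are just as many solutions, but each qubit takes only finitely many values among them, so they do not explore the Bloch sphere finely enough.

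Theorem 1 determines $\log e_\pm$ to leading order. It does not give the prefactor, and it does not assert that $e_+=e_-$ at a fixed density. For the quantum problem it gives only an upper bound. For large $k$ the quantum energy is known to vanish well beyond $\alpha_{ps}$ [6], and there (1) is the exact exponential scale of the energy gained by entanglement.

The proof selects its states from an exponentially large family. Whether a local quench, or any efficient algorithm, can reach energies below every power of $\alpha-\alpha_{ps}$ is not addressed by it. The region just above $\alpha_{ps}$ is thus a natural place to look for the hard product-state phase proposed in Ref. [2].

## Appendix: Expansion of the hypercore

We prove Lemma 3. Recall that $\alpha_{ps}<1$. Given its degrees, the core is a configuration model conditioned on an event of probability bounded below. Its limiting degree law is Poisson($\lambda$) conditioned to be at least two [15].

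**Small sets.** With $p=\lfloor2j/3\rfloor+1$, the expected number of $j$-sets containing at least $p$ clauses is at most
$$\binom Nj\binom Np(j/N)^{3p}\le\big[C(j/N)^{1/3}\big]^j.$$
Summing over $1\le j\le b_0N$ proves (a).

**Maximum matchings.** We use Theorem 3 of Ref. [16]. Suppose an interaction graph converges locally to a unimodular two-type Galton–Watson tree with finite mean degrees. Let $\Phi$ and $\Psi$ be the generating functions of the clause and qubit degrees. Then the fraction of clauses missed by a maximum matching tends to $\max_{[0,1]}F$, where
$$F(t)=\Phi(x(t))-\frac{\Phi'(1)}{\Psi'(1)}\big[1-\Psi(1-t)-t\Psi'(1-t)\big],\qquad x(t)=1-\frac{\Psi'(1-t)}{\Psi'(1)}.$$

For the core, $\Phi(x)=x^k$ and $x(t)=(1-e^{-\lambda t})/q$. One finds
$$F(0)=0,\qquad F(1)=\delta/m_c,\qquad F'=kx'\,(x^{k-1}-t).$$
The function $(1-e^{-y})^{k-1}/y$ increases from zero and then decreases, and $\lambda$ lies on its decreasing branch. So $F$ first decreases strictly and then increases strictly. This proves (b). It also shows that $F<0$ on $(0,1)$ at $\alpha_{ps}$.

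**Intermediate sets.** Say that $S$ *cuts* a clause if it meets the clause without containing it. We first show that every $S$ in the range of (c) cuts at least $c'N$ clauses, with $c'=c'(b)>0$.

Suppose $S$ carries a fraction $u$ of the $kM_c$ edges. Then $u$ is bounded away from 0 and 1. All degrees are at least two, so $\prod_i(1+y^{\deg i})\le(1+y^2)^{kM_c/2}$ for $y>0$. The number of such $S$ is therefore at most $e^{kM_c\mathsf h(u)/2}$, where $\mathsf h$ is the binary entropy.

In the configuration model, $S$ cuts fewer than $c'N$ clauses with probability at most $e^{-(k-1)M_c\mathsf h(u)+\eta'N}$, where $\eta'\to0$ as $c'\to0$. Since $k-1>k/2$, a union bound proves the assertion.

Now replace each clause independently, with probability $\eta$, by a one-qubit clause on a uniformly chosen member. The new generating functions are $(1-\eta)x^k+\eta x$ and $\Psi(1-\theta+\theta y)$, where $\theta=1-\eta+\eta/k$. After rescaling $t$ by $\theta$, the formula above shows that the limiting unmatched fraction is at most
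$$D_\eta=\max_{t\in[0,1]}\big[F(t)+\eta\,(x(t)-x(t)^k)\big].$$

At $\alpha_{ps}$ we have $D_\eta=o(\eta)$, because $F<0$ in the interior and $x-x^k$ vanishes at both endpoints. Fix $\eta$ with $D_\eta<\eta c'/(2k)$. By continuity this inequality persists for nearby $\alpha$.

Before making the replacements, choose $S$ to maximize $M(S)-|S|$ in the range of (c). Each clause cut by $S$ ends up inside $S$ with probability at least $\eta/k$, and the clauses inside $S$ remain there. Hall's theorem gives
$$M(S)-|S|+\eta c'N/k\le D_\eta N+o(N).$$
This proves (c), with $c(b)=\eta c'/(3k)$. $\blacksquare$
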